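# The minimax complexity of active multi-group mean estimation over convex hypothesis classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst collects $T$ samples sequentially in order to estimate the means of $G$ groups. The groups may overlap, and the known hypothesis class may couple their distributions through covariates, shape constraints or moment budgets. Accuracy is measured by any monotone norm of the widths of the final confidence intervals.

We determine the optimal accuracy for every compact hypothesis class that is closed under mixtures. It is governed by one quantity $W$, the worst-case accuracy that could be certified by an analyst who is told the instance before allocating samples. At confidence $1-\delta$, our algorithm, Conflict-Weights, attains $W(T/\log(G/\delta))$, and no policy improves on $W(T/\log(1/\delta))$, both up to absolute constants. The bounds match when $\delta\le 1/G$. They hold for every $T$ and do not involve the size or dimension of the class. Earlier general bounds for active sampling lose a factor that can be linear in $G$. The theory extends to unions of $N$ convex classes at a cost of $\log N$.

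## 1. Introduction

The best way to divide a sampling budget among groups depends on the distributions being sampled, so an analyst has to learn the division while collecting the data. Aznag, Cummings and Elmachtoub (2025) study this problem with the objective $\|(\sigma_g^2/n_g)_g\|_p$, where group $g$ has variance $\sigma_g^2$ and receives $n_g$ samples. Their benchmark is an analyst with complete information. They argue that the hypothesis class determines how hard the problem is, and a sequel looks for the right complexity measure (Aznag et al. 2026). They list covariates, high-dimensional estimators and other objectives as open directions.

In that framework the class constrains each group separately, and the estimator is the sample mean. Real prior knowledge often couples the groups. A response may increase with the dose, a disease may be rare in the population as a whole, or the groups may overlap. A sample from one group then carries information about others, and $\sigma_g^2/n_g$ no longer measures uncertainty. This leaves a basic question: *given a hypothesis class, how accurately can the best active policy estimate the group means?*

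We answer this question for convex classes. Given an instance $D$ and an allocation $n$, let $w_g(D,n)$ be the range of the $g$-th mean over the instances that $n$ cannot distinguish from $D$. The worst-case value of the complete information problem is
$$W(T)=\sup_{D}\ \inf_{n:\ \sum_x n_x=T}\ \big\|(w_g(D,n))_{g\in[G]}\big\|.$$
Let $\rho(T,\delta)$ be the smallest norm of interval widths that an active policy can guarantee at confidence $1-\delta$. We prove that for $\delta\le2^{-8}$,
$$\frac1{64}\,W\!\left(\frac{T}{\log(1/\delta)}\right)\ \le\ \rho(T,\delta)\ \le\ 32\,W\!\left(\frac{T}{\log(3G/\delta)}\right).$$
In the worst case over a convex class, knowing the instance in advance is therefore worth at most a factor of order $\log G$ in budget. This holds even when the class is far too large for the instance to be learned.

### 1.1. Our contributions

- **A characterization for all convex classes.** The bounds above hold for every budget, every monotone norm and arbitrary estimators (Corollary 4.1). For the worst-group mean squared error they determine the minimax risk up to a factor $\log(3G)$ in budget (Corollary 4.2).
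- **An algorithm that does not learn the instance.** Conflict-Weights keeps one weight per group and derives its confidence bounds from the class. This reduces the dependence on the number of groups from linear to logarithmic (Table 1). The logarithm cannot be removed (Section 5.2).
- **Non-convex classes.** For a union of $N$ convex classes, the gap between the bounds is a factor of order $\log(NG/\delta)$ in budget (Theorems 4.1 and 4.2).
- **The value of adaptivity.** Exchanging the supremum and infimum in $W$ characterizes passive sampling. Active learning helps exactly when this game has a duality gap, up to the same logarithm (Corollary 4.3).
- **Explicit rates.** Short calculations of $W$ give rates for moment budgets, monotone responses, and rare outcomes in overlapping groups (Section 5).

| Reference | Class | Sampling | Loss in budget against the two-point bound |
|---|---|---|---|
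| Donoho and Liu (1991) | convex, $G=1$ | fixed | constant |
| Juditsky and Nemirovski (2020) | convex | fixed | $\log G$ |
| Foster et al. (2023) | finite | active | $\log\lvert\mathcal H\rvert$ |
| Foster et al. (2022), Chen et al. (2024) | convex | active | up to $G\log(1/\alpha)$ |
| This paper | convex | active | $\log G$ |

**Table 1.** General guarantees for estimating $G$ bounded means to accuracy $\alpha$ at constant confidence.

Our results are up to constants and are worst-case over the class. They complement the instance-wise $1+o(1)$ guarantees known for Gaussian and similar product classes, and do not imply them. We make no claim of computational efficiency.

### 1.2. Related work

Active estimation of several means was studied by Antos et al. (2010) and Carpentier et al. (2011). Aznag et al. (2025) treat all $p$-norms, given an external confidence bound on the variances. Aznag et al. (2026) prove a local lower bound for $p=\infty$, and note that $\sigma_g^2/n_g$ can be read as a squared interval width. We adopt that reading. Lee et al. (2026) study $\ell_p$ error with several sources of unknown variance.

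With a fixed design, Donoho and Liu (1991) showed that two-point arguments are tight for a linear functional over a convex class. Their proof rests on tests between convex sets (Birgé 1984, Le Cam 1986). Juditsky and Nemirovski (2009, 2020) and Goldenshluger et al. (2015) construct such estimators by saddle points, and handle several functionals and unions of convex sets by pairwise comparisons. Our Lemma 6.2 is a version of their construction. Local widths as benchmarks for confidence intervals appear in Cai et al. (2013).

Allocating against the closest alternative goes back to Chernoff (1959). It is asymptotically optimal as $\delta\to0$ in parametric bandit models (Garivier and Kaufmann 2016, Degenne et al. 2019).

The closest non-asymptotic theory is that of the decision-estimation coefficient (Foster et al. 2021, 2023). Our $W$ is a quantity of that type, and our lower bound follows the same reasoning. The known upper bounds pay for the entropy of the class. For convex classes, exploration by optimization (Lattimore and Szepesvári 2020, Foster et al. 2022, Chen et al. 2024) pays instead for the entropy of the set of answers, which for $G$ means can be of order $G\log(1/\alpha)$.

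We borrow the per-round minimax step from that line of work. The new ingredient is to place the weights on *pairs of conflicting claims about a single group*. For the special case of distribution functions, Okoroafor et al. (2023) used exponential weights to narrow upper and lower estimates.

### 1.3. Organization of the paper and notation

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the bounds, Section 5 applies them, and Section 6 proves the two main theorems. The appendices contain the remaining proofs.

We write $h(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. It is jointly convex and satisfies $h(P,Q)\le\frac12\chi^2(Q\|P)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 2. Problem formulation

The population is divided into $K$ *cells*, such as groups or covariate values. An instance $D=(D_1,\dots,D_K)$ gives a distribution on $\mathbb R$ for each cell. In round $t\in[T]$ the analyst selects a cell $X_t$, based on the past and possibly at random, and observes an independent draw $Y_t\sim D_{X_t}$.

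The targets are the group means $\mu_g(D)=\sum_x a_{gx}\mathbb E_{D_x}[Y]$ for $g\in[G]$, with known weights $a_{gx}$. The model of Aznag et al. (2025) has one cell per group. The instance lies in a known class $\mathcal H$, which need not be a product over cells.

**Assumption 2.1.** $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_N$, where each $\mathcal H_j$ is nonempty, weakly compact and closed under mixtures $sD+(1-s)D'$. Each $\mu_g$ is affine and weakly continuous on each $\mathcal H_j$.

We call $\mathcal H$ *convex* if $N=1$. Means are weakly continuous whenever a moment of order greater than one is bounded over the class. Our general results use nothing else about $\mu_g$, so they apply to other linear functionals as well.

Fix a monotone norm on $\mathbb R^G$, meaning that $0\le u\le v$ implies $\|u\|\le\|v\|$. A policy ends by reporting intervals $I_1,\dots,I_G$, whose *size* is $\|(|I_g|)_g\|$. Define $\rho(T,\delta)$ as the infimum of those $r$ for which some policy always has size at most $r$ and satisfies
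$$\mathbb P_D\big(\mu_g(D)\in I_g\text{ for all }g\big)\ge1-\delta\qquad\text{for all }D\in\mathcal H.$$
For the $\ell_\infty$ norm, this is the problem of estimating every mean to within $r/2$. For the $\ell_{2p}$ norm, the squared size is the $p$-norm of the squared widths.

For $n\in\mathbb R_+^K$, write $h_n(D,D')=\sum_x n_x\,h(D_x,D'_x)$.

**Definition 2.1 (Local width and complete information value).** For $\bar D\in\operatorname{conv}\mathcal H$, let
$$w_g(\bar D,n)=\sup\big\{\mu_g(D')-\mu_g(D''):\ D',D''\in\mathcal H,\ h_n(\bar D,D')\le1,\ h_n(\bar D,D'')\le1\big\},$$
with value $0$ if there is no such pair. For real $T>0$, let
$$W(T)=\sup_{\bar D\in\operatorname{conv}\mathcal H}\ \inf_{n\ge0,\ \sum_x n_x=T}\|w(\bar D,n)\|.$$

**Lemma 2.1.**

(i) If $\mathcal H$ is convex and $a\ge1$, then $w_g(\bar D,n)\le a\,w_g(\bar D,an)$. Hence $W(T)\le aW(aT)$.

(ii) Suppose each group is one cell and $\mathcal H$ contains exactly the tuples of distributions on $[0,1]$. Then for $n_g\ge1$,
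$$w_g(\bar D,n)\asymp\frac{\sigma_g}{\sqrt{n_g}}+\frac1{n_g}.$$

By part (ii), the inner problem in $W$ is the usual variance allocation problem, with a correction for rare outcomes that the sample may miss.

## 3. Conflict-Weights algorithm

A *conflict* is a triple $i=(g,j,k)\in[G]\times[N]^2$. It stands for two competing claims: that the instance lies in $\mathcal H_j$ and $\mu_g$ is high, and that it lies in $\mathcal H_k$ and $\mu_g$ is low. A convex class has one conflict per group.

Fix $\tau>0$ and $r>W(\tau)$. For a distribution $\pi$ on the cells, $\mathbb E_{\pi,D}$ denotes expectation over $X\sim\pi$ and $Y\sim D_X$.

**Definition 3.1 (Plan).** A *plan* consists of a design $\pi$, target widths $\varepsilon\in(0,\infty)^G$ with $\|\varepsilon\|\le r$, and, for each conflict $i=(g,j,k)$, a slope $\theta_i\in[0,2/(\tau\varepsilon_g)]$ and bounded continuous functions $\varphi_i,\psi_i$ of $(X,Y)$. These must satisfy
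$$\mathbb E_{\pi,D}\,e^{\varphi_i+\theta_i\mu_g(D)}\le1\quad(D\in\mathcal H_j),\qquad \mathbb E_{\pi,D}\,e^{\psi_i-\theta_i\mu_g(D)}\le1\quad(D\in\mathcal H_k).\tag{3.1}$$
The *score* of conflict $i$ is $s_i=\varphi_i+\psi_i+2\theta_i\varepsilon_g-1/\tau$.

By (3.1), $\varphi_i+\theta_iv$ is valid evidence against $\mu_g=v$ in $\mathcal H_j$, and $\psi_i-\theta_iv'$ is valid evidence against $\mu_g=v'$ in $\mathcal H_k$. Their sum depends only on $v-v'$. The analyst can therefore measure progress on a conflict without knowing where $\mu_g$ lies.

The next result says that, for any weights on the conflicts, one random plan makes progress under every instance.

**Proposition 3.1.** There is a measurable map from probability vectors $\lambda$ on the conflicts to finitely supported distributions $\mathcal Q_\lambda$ on plans such that
$$\sum_i\lambda_i\ \mathbb E_{\mathcal Q_\lambda}\mathbb E_{\pi,D}\,e^{-s_i/2}\le1\qquad\text{for all }D\in\mathcal H.\tag{3.2}$$

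### 3.1. The algorithm

> **Algorithm 1: Conflict-Weights**
>
> Set $L=\log(3GN^2/\delta)$ and $\tau=T/(8L)$. Choose $r>W(\tau)$. Set $S_i=0$ for every conflict.
>
> For $t=1,\dots,T$:
> 1. Set $\lambda_i\propto e^{-S_i/2}$ and draw a plan $(\pi_t,\varepsilon_t,\theta_t,\varphi_t,\psi_t)$ from $\mathcal Q_\lambda$.
> 2. Draw $X_t\sim\pi_t$ and observe $Y_t$.
> 3. Add $s_{i,t}(X_t,Y_t)$ to $S_i$ for every $i$.
>
> Define
> $$E_i^+(v)=\sum_t\big(\varphi_{i,t}(X_t,Y_t)+\theta_{i,t}v\big),\qquad E_i^-(v)=\sum_t\big(\psi_{i,t}(X_t,Y_t)-\theta_{i,t}v\big).$$
> Call $v$ *plausible* for $g$, with witness $j$, if $E^+_{(g,j,k)}(v)\le L$ and $E^-_{(g,k,j)}(v)\le L$ for all $k$.
>
> **Output:** the smallest closed interval $I_g$ containing the plausible values for $g$. If some group has no plausible value, or the size exceeds $4r$, output $I_g=\{0\}$ for all $g$.

Conflicts with little accumulated evidence receive large weights, and the next sample is directed toward them.

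## 4. Analysis of Conflict-Weights

### 4.1. Main bounds

**Theorem 4.1 (Upper bound).** Under Assumption 2.1, for every monotone norm, every $T\ge1$ and every $\delta\in(0,1)$,
$$\rho(T,\delta)\le4\,W\!\left(\frac{T}{8\log(3GN^2/\delta)}\right).$$

**Theorem 4.2 (Lower bound).** Under Assumption 2.1:

(i) If $\delta\le1/20$, then $\rho(T,\delta)\ge\frac12W(4000\,T)$.

(ii) If $\mathcal H$ is convex and $\delta\le2^{-8}$, then $\rho(T,\delta)\ge\frac14W\big(16T/\log(1/\delta)\big)$.

Both bounds hold even if each interval is only required to cover its own mean with probability $1-\delta$.

Lemma 2.1(i) moves the constants outside $W$ and gives our main result.

**Corollary 4.1 (Convex classes).** If $\mathcal H$ is convex and $\delta\le2^{-8}$, then
$$\frac1{64}W\!\left(\frac T{\log(1/\delta)}\right)\le\rho(T,\delta)\le32\,W\!\left(\frac T{\log(3G/\delta)}\right).$$
If also $\delta\le1/(3G)$, then $\rho(T,\delta)\asymp W(T/\log(1/\delta))$.

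### 4.2. Consequences

The first consequence concerns the loss studied by Antos et al. (2010) and Carpentier et al. (2011).

**Corollary 4.2 (Mean squared error).** Let $\mathcal H$ be convex and define $W$ with the $\ell_\infty$ norm. Taking infima over all policies and estimators,
$$W(T)^2\lesssim\inf\sup_{D}\max_g\mathbb E(\hat\mu_g-\mu_g)^2\le\inf\sup_D\mathbb E\max_g(\hat\mu_g-\mu_g)^2\le109\,W\!\left(\frac T{\log 3G}\right)^2.$$
The upper bound remains true if an adversary picks a new instance $D^{(t)}\in\mathcal H$ before each round, based on the past, and the target is $\frac1T\sum_t\mu_g(D^{(t)})$.

Call a policy *passive* if its cells are chosen independently of the observations. Define
$$W^{\rm pas}(T)=\inf_{n\ge0,\ \sum_x n_x=T}\ \sup_{\bar D\in\mathcal H}\|w(\bar D,n)\|.$$

**Corollary 4.3 (Value of adaptivity).** For convex $\mathcal H$, Corollary 4.1 holds for passive policies with $W^{\rm pas}$ in place of $W$. For the $\ell_1$ norm, and in particular for $G=1$, we have $W\le W^{\rm pas}\le8W$.

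**Remark 4.1 (The supremum over instances is necessary).** Take Bernoulli groups with $\sum_g\mu_g\le1$. If $\mu_j=1$, then placing all samples on group $j$ gives local widths at most $2/T$.

Now let $T\le G/4$ and draw $j$ uniformly. Any policy misses group $j$ with probability at least $3/4$, and then behaves as it does on the all-zero instance. Coverage forces $I_j\supseteq[0,1]$ with probability at least $3/4-2\delta$. So for general convex classes, the complete information value cannot be attained instance by instance.

## 5. Instantiation for specific hypothesis classes

Applying Corollary 4.1 only requires solving an allocation problem for a *known* instance. The calculations are in Appendix B.

### 5.1. A joint moment budget

Let each group be one cell, with $\sum_g\mathbb E|Y_g|^q\le1$ for some $q\ge2$. Use the $\ell_{2p}$ norm, where $p\in[1,\infty]$.

**Proposition 5.1.** For $T\ge G$,
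$$W(T)^2\asymp G^{1/p}\left(\frac{G^{1-2/q}}{T}+\Big(\frac GT\Big)^{2-2/q}\right).$$

The first term comes from variance allocation and the second from tails that the sample misses. Heinrich (2024) obtained rates of this kind for point estimation with a purpose-built algorithm.

### 5.2. Monotone responses

Let each group be one cell, with outcomes in $[0,1]$ and $\mu_1\le\dots\le\mu_G$. Use the $\ell_\infty$ norm.

**Proposition 5.2.** For $T\ge1$,
$$W(T)\asymp\min\{T^{-1/3},\sqrt{G/T}\},\qquad W^{\rm pas}(T)\gtrsim\min\{1,\sqrt{G/T}\}.$$

Accuracy $\alpha$ therefore takes $O(\alpha^{-3}\log(G/\delta))$ active samples, against $\Omega(G\alpha^{-2})$ passive ones. This recovers the rate of Okoroafor et al. (2023), which extends noisy binary search (Karp and Kleinberg 2007).

The example also shows that $\log G$ is needed in Theorem 4.1. On the $G$ noiseless instances $\mu_g=\mathbb 1\{g\ge k\}$, intervals of length less than one must identify $k$ from $T$ bits. Hence $\rho(T,\delta)\ge1$ whenever $2^T<(1-\delta)G$, although $W(T)\lesssim T^{-1/3}$ for every $G$.

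### 5.3. Rare outcomes in overlapping groups

Let the cells have known population shares $P_x>0$, and let the groups be arbitrary nonempty sets $B_1,\dots,B_G$ of cells. Outcomes lie in $[0,1]$ with cell means $m_x$, and
$$\mu_g=\sum_{x\in B_g}\frac{P_xm_x}{P(B_g)}.$$
The only prior knowledge is a bound on overall prevalence, $\sum_xP_xm_x\le\nu$. Use the $\ell_\infty$ norm, and set
$$\gamma=\min_gP(B_g),\qquad A_x=\max_{g:\,x\in B_g}\frac1{P(B_g)},\qquad \bar A=\sum_xP_xA_x\le\min\{G,1/\gamma\},$$
with $A_x=0$ for cells in no group.

**Proposition 5.3.** For all $T$,
$$W(T)\le8\left(\sqrt{\frac{\nu}{\gamma T}}+\frac{\bar A}T\right).$$
If $\nu\le\gamma$ and $T\ge2\gamma/\nu$, then $W(T)\ge\sqrt{\nu/(2\gamma T)}$.

Accuracy $\alpha$ in all groups therefore takes
$$O\!\left(\Big(\frac{\nu}{\gamma\alpha^2}+\frac{\bar A}{\alpha}\Big)\log\frac G\delta\right)$$
samples. The $\alpha^{-2}$ term is the cost of estimating the smallest group alone. The bound does not depend on the number of cells. In particular, it holds when almost no cell is ever sampled, even though the complete information allocation depends on every $m_x$.

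## 6. Proofs of Theorems 4.1 and 4.2

We use two standard facts.

**Minimax theorem (Fan 1953).** Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\inf_y\max_xF=\max_x\inf_yF$.

**Variational formula.** For Borel laws $P,Q$ on a Polish space,
$$\inf_\varphi\ \mathbb E_P[e^{-\varphi}]\,\mathbb E_Q[e^{\varphi}]=(1-h(P,Q))^2,\tag{6.1}$$
where $\varphi$ ranges over bounded continuous functions. Cauchy–Schwarz gives "$\ge$". For the converse, truncate $\frac12\log\frac{dP}{dQ}$ and approximate it in $L^1(P+Q)$ by uniformly bounded continuous functions.

### 6.1. A plan for one reference instance

Fix $\bar D\in\operatorname{conv}\mathcal H$. Since $r>W(\tau)$, there are a design $\pi$ and a vector $\varepsilon$ with $\|\varepsilon\|\le r$ such that $\varepsilon_g>w_g(\bar D,\tau\pi)$ for all $g$.

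Fix a conflict $i=(g,j,k)$. For $(D',D'')\in\mathcal H_j\times\mathcal H_k$, put
$$\Delta=\mu_g(D')-\mu_g(D''),\qquad d=h_\pi(\bar D,D')+h_\pi(\bar D,D'').$$
Then $\Delta$ is affine in the pair, and $d$ is convex and nonnegative. By the choice of $\varepsilon_g$, if $\Delta\ge\varepsilon_g$ then $d>1/\tau$.

**Lemma 6.1 (Linearization).** There is $\eta\in[0,1/(\tau\varepsilon_g)]$ such that, for all pairs,
$$d\ge\frac1\tau+\eta(\Delta-2\varepsilon_g).\tag{6.2}$$

*Proof.* Consider the planar sets
$$\{(\Delta(D',D''),z):\ (D',D'')\in\mathcal H_j\times\mathcal H_k,\ z\ge d(D',D'')\}\qquad\text{and}\qquad[\varepsilon_g,\infty)\times(-\infty,1/\tau].$$
They are convex and disjoint, so a line separates them. The shape of the second set forces the line to have coefficients $a,b\ge0$, not both zero, such that for all pairs
$$a(d-1/\tau)\ge b(\Delta-\varepsilon_g).$$
Let $Z=a+b\tau\varepsilon_g>0$ and $\eta=b/Z$. Then $\eta\le1/(\tau\varepsilon_g)$, and
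$$d\ge\frac aZ\,d\ge\frac a{Z\tau}+\eta\varepsilon_g+\eta(\Delta-2\varepsilon_g)=\frac1\tau+\eta(\Delta-2\varepsilon_g).\qquad\square$$

**Lemma 6.2.** There is a plan with $\mathbb E_{\pi,\bar D}\,e^{-s_i/2}\le e^{-1/(4\tau)}$ for all conflicts $i$ simultaneously.

*Proof.* The pair $(\pi,\varepsilon)$ chosen above is common to all conflicts, so we may treat each conflict separately. Set $\theta=2\eta$ and
$$M^+=\sup_{D\in\mathcal H_j}\big[\theta\mu_g(D)-2h_\pi(\bar D,D)\big],\qquad M^-=\sup_{D\in\mathcal H_k}\big[-\theta\mu_g(D)-2h_\pi(\bar D,D)\big].$$
By (6.2),
$$M^++M^-=2\sup(\eta\Delta-d)\le2\theta\varepsilon_g-2/\tau.$$

For $D\in\mathcal H_j$ and bounded continuous $\varphi$, consider
$$F(D,\varphi)=\log\mathbb E_{\pi,\bar D}\,e^{-\varphi}+\log\mathbb E_{\pi,D}\,e^{\varphi}+\theta\mu_g(D).$$
This function is concave and continuous in $D$, and convex in $\varphi$. The two joint laws of $(X,Y)$ are at squared Hellinger distance $h_\pi(\bar D,D)$. So (6.1) and $\log(1-z)\le-z$ give $\inf_\varphi F(D,\varphi)\le M^+$ for every $D$. By the minimax theorem, some $\varphi$ satisfies $\max_DF(D,\varphi)\le M^++1/(4\tau)$.

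Adding a constant to $\varphi$ does not change $F$. Choose the constant so that
$$\max_{D\in\mathcal H_j}\big[\log\mathbb E_{\pi,D}\,e^{\varphi}+\theta\mu_g(D)\big]=0.$$
Then the first condition in (3.1) holds, and $\log\mathbb E_{\pi,\bar D}\,e^{-\varphi}\le M^++1/(4\tau)$.

The same argument on $\mathcal H_k$, with $-\mu_g$ in place of $\mu_g$, gives $\psi$ satisfying the second condition in (3.1) and $\log\mathbb E_{\pi,\bar D}\,e^{-\psi}\le M^-+1/(4\tau)$. By Cauchy–Schwarz,
$$\log\mathbb E_{\pi,\bar D}\,e^{-s_i/2}\le\frac{M^++M^-}2+\frac1{4\tau}-\theta\varepsilon_g+\frac1{2\tau}\le-\frac1{4\tau}.\qquad\square$$

### 6.2. Proof of Proposition 3.1

Fix $\lambda$. For $D\in\operatorname{conv}\mathcal H$ and a finitely supported distribution $\mathcal Q$ on plans, let
$$F_\lambda(D,\mathcal Q)=\sum_i\lambda_i\,\mathbb E_{\mathcal Q}\mathbb E_{\pi,D}\,e^{-s_i/2}.$$
This is affine in each argument and continuous in $D$. The set $\operatorname{conv}\mathcal H$ is compact, since it is the convex hull of finitely many compact convex sets.

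Lemma 6.2 gives $\inf_{\mathcal Q}F_\lambda(D,\mathcal Q)\le e^{-1/(4\tau)}<1$ for each $D$. By the minimax theorem, some $\mathcal Q$ has $\max_DF_\lambda(D,\mathcal Q)<1$.

The scores of the finitely many plans in $\mathcal Q$ are bounded, so this strict inequality persists on a neighborhood of $\lambda$. Finitely many such neighborhoods cover the simplex. Assigning each $\lambda$ to the first neighborhood that contains it gives a measurable map. $\square$

### 6.3. Proof of Theorem 4.1

Let the true instance be $D\in\mathcal H_{j_*}$.

**Coverage.** By (3.1), for each $g$ and $k$, the variables
$$\exp E^+_{(g,j_*,k)}(\mu_g(D))\qquad\text{and}\qquad\exp E^-_{(g,k,j_*)}(\mu_g(D))$$
are terminal values of nonnegative supermartingales that start at $1$. By Markov's inequality and a union bound, all of them are at most $e^L$, except with probability $2GNe^{-L}\le2\delta/3$. On this event every $\mu_g(D)$ is plausible.

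**Progress on every conflict.** Let $\Phi=\sum_ie^{-S_i/2}$. The weights in each round are $\lambda_i=e^{-S_i/2}/\Phi$, so (3.2) says that $\Phi$ is a supermartingale. It starts at $GN^2$. Except with probability $GN^2e^{-L}=\delta/3$, it ends at most $e^L$, and then
$$S_i\ge-2L\qquad\text{for every conflict }i.\tag{6.3}$$

**Widths.** Assume (6.3). Let $v>v'$ be plausible for $g$, with witnesses $j$ and $k$. Put $i=(g,j,k)$ and $\Delta=v-v'$. By the definition of the score,
$$2L\ge E_i^+(v)+E_i^-(v')=S_i+\frac T\tau+\sum_t\theta_{i,t}(\Delta-2\varepsilon_{g,t}).$$
Since $S_i\ge-2L$ and $4L=T/(2\tau)$, it follows that
$$\frac T{2\tau}\le\sum_t\theta_{i,t}(2\varepsilon_{g,t}-\Delta)\le\frac2\tau\sum_t\Big(2-\frac\Delta{\varepsilon_{g,t}}\Big)_+\le\frac2\tau\sum_t\frac{\varepsilon_{g,t}}\Delta.$$
The second step uses $0\le\theta_{i,t}\le2/(\tau\varepsilon_{g,t})$. The third uses $(2-z)_+\le1/z$ for $z>0$.

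Hence $|I_g|\le\frac4T\sum_t\varepsilon_{g,t}$ for every $g$. By monotonicity and the triangle inequality, the size is at most $\frac4T\sum_t\|\varepsilon_t\|\le4r$.

With probability at least $1-\delta$, the algorithm therefore does not use its default output, and its intervals cover all the means. Its size never exceeds $4r$. Letting $r\downarrow W(\tau)$ completes the proof. $\square$

### 6.4. Proof of Theorem 4.2

Take a policy of size at most $r$ whose intervals each have coverage $1-\delta$ on $\mathcal H$. Run it on $\bar D\in\operatorname{conv}\mathcal H$. Let $\bar{\mathbb P}$ be the law of the run, and let $\bar n$ be the vector of expected sample counts.

**Part (i).** Let $D'\in\mathcal H$ satisfy $\kappa:=h_{\bar n}(\bar D,D')\le1/4000$. Put
$$Z_t=\sqrt{\frac{dD'_{X_t}}{d\bar D_{X_t}}(Y_t)},\qquad h_t=h(\bar D_{X_t},D'_{X_t}),$$
using the absolutely continuous part of $D'_{X_t}$. Under $\bar{\mathbb P}$, given the past and $X_t$, the variable $1-Z_t$ has mean $h_t$ and second moment at most $2h_t$. Therefore
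$$\bar{\mathbb E}\Big|\sum_t(1-Z_t)\Big|\le\kappa+\sqrt{2\kappa},\qquad\bar{\mathbb E}\sum_t(1-Z_t)^2\le2\kappa.$$
By Markov's inequality, both sums are at most $1/4$, except with probability $12\kappa+4\sqrt{2\kappa}<0.1$.

On that event every $Z_t\ge1/2$, so $\log Z_t\ge-(1-Z_t)-(1-Z_t)^2$. This gives $\prod_tZ_t^2\ge e^{-1}$.

For any event $\mathcal E$, we have $\mathbb P_{D'}(\mathcal E)\ge\bar{\mathbb E}\big[\mathbb 1_{\mathcal E}\prod_tZ_t^2\big]$. Taking $\mathcal E=\{\mu_g(D')\notin I_g\}$ yields
$$\bar{\mathbb P}(\mathcal E)\le e\delta+0.1\le1/4.$$
Apply this to both members of any pair in the definition of $w_g(\bar D,4000\bar n)$. With probability at least $1/2$, the interval $I_g$ contains both of their means. Thus $\bar{\mathbb E}|I_g|\ge\frac12w_g(\bar D,4000\bar n)$. By Jensen's inequality,
$$r\ge\big\|(\bar{\mathbb E}|I_g|)_g\big\|\ge\tfrac12\|w(\bar D,4000\bar n)\|.$$
Since $\bar D$ was arbitrary, $r\ge\frac12W(4000T)$.

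**Part (ii).** Let $D'\in\mathcal H$ satisfy $h_{\bar n}(\bar D,D')\le\frac1{16}\log(1/\delta)$, and put $D^\circ=(\bar D+D')/2\in\mathcal H$. For any laws $P$ and $Q$,
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\chi^2\Big(P\,\Big\|\,\frac{P+Q}2\Big)=\int\frac{(dP-dQ)^2}{2(dP+dQ)}\le2h(P,Q).$$
The chain rule gives $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_{D^\circ})\le\frac18\log(1/\delta)$. By data processing,
$$\bar{\mathbb P}\big(\mu_g(D^\circ)\notin I_g\big)\le\frac{\frac18\log(1/\delta)+\log2}{\log(1/\delta)}\le\frac14.$$
Passing to midpoints halves the difference between two means. Arguing as in part (i),
$$\bar{\mathbb E}|I_g|\ge\tfrac14w_g\big(\bar D,\,16\bar n/\log(1/\delta)\big),$$
and Jensen's inequality gives the claim. $\square$

## 7. Conclusion

For convex hypothesis classes, the difficulty of active multi-group mean estimation is that of the hardest complete information problem in the class, up to a factor of order $\log G$ in budget. Designing a policy for a new class thus reduces to a static allocation problem.

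Three questions remain open. One is when the plans can be computed efficiently. Another is which classes admit instance-wise guarantees. The third is to characterize point estimation in $\ell_p$ for finite $p$, since for those norms our lower bound concerns confidence intervals.

## References

Antos A, Grover V, Szepesvári C (2010) Active learning in heteroscedastic noise. *Theoret. Comput. Sci.* 411.

Aznag A, Cummings R, Elmachtoub AN (2025) An active learning framework for multi-group mean estimation. arXiv:2505.14882.

Aznag A, Cummings R, Elmachtoub AN (2026) A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.

Birgé L (1984) Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3.

Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Carpentier A, Lazaric A, Ghavamzadeh M, Munos R, Auer P (2011) Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.

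Chen F, Foster DJ, Han Y, Qian J, Rakhlin A, Xu Y (2024) Assouad, Fano, and Le Cam with interaction. *NeurIPS*.

Chernoff H (1959) Sequential design of experiments. *Ann. Math. Statist.* 30.

Degenne R, Koolen WM, Ménard P (2019) Non-asymptotic pure exploration by solving games. *NeurIPS*.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Fan K (1953) Minimax theorems. *Proc. Natl. Acad. Sci.* 39.

Foster DJ, Golowich N, Han Y (2023) Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Foster DJ, Rakhlin A, Sekhari A, Sridharan K (2022) On the complexity of adversarial decision making. *NeurIPS*.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

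Goldenshluger A, Juditsky A, Nemirovski A (2015) Hypothesis testing by convex optimization. *Electron. J. Statist.* 9.

Heinrich S (2024) Randomized complexity of parametric integration and the role of adaption I. *J. Complexity*, article 101821.

Juditsky A, Nemirovski A (2009) Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Juditsky A, Nemirovski A (2020) *Statistical Inference via Convex Optimization*. Princeton University Press.

Karp RM, Kleinberg R (2007) Noisy binary search and its applications. *SODA*.

Lattimore T, Szepesvári C (2020) Exploration by optimisation in partial monitoring. *COLT*.

Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lee J, Kim S, Jedra Y, Proutière A, Yun SY (2026) Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362.

Okoroafor P, Gupta V, Kleinberg R, Goh E (2023) Non-stochastic CDF estimation using threshold queries. *SODA*.

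## Appendix A. Proofs of Lemma 2.1 and the corollaries

Write $dQ-dP=(\sqrt{dQ}-\sqrt{dP})^2+2\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP})$. Cauchy–Schwarz then gives
$$|\mathbb E_Qf-\mathbb E_Pf|\le\int|f|\big(\sqrt{dQ}-\sqrt{dP}\big)^2+2\sqrt{2h(P,Q)\,\mathbb E_Pf^2}.\tag{A.1}$$

**Proof of Lemma 2.1.** (i) Replace $D'$ by $\bar D+(D'-\bar D)/a$, and likewise $D''$. This divides the difference of means by $a$. By convexity it divides $h_n$ by at least $a$.

(ii) Applying (A.1) to $f(y)=y-\mu_g$ gives $w_g\le4/n_g+4\sqrt2\,\sigma_g/\sqrt{n_g}$.

For the lower bound, mix $\bar D_g$ with a point mass of weight $1/n_g$, once at $0$ and once at $1$. This gives $w_g\ge1/n_g$, which suffices if $\sigma_g^2n_g<1$. Otherwise, multiply $\bar D_g$ by the density $1+(y-\mu_g)/(\sigma_g\sqrt{n_g})$. The result has $h\le1/(2n_g)$, and its mean is larger by $\sigma_g/\sqrt{n_g}$. $\square$

**Proof of Corollary 4.2.** Suppose every mean squared error is at most $m^2$. Then the intervals $\hat\mu_g\pm\sqrt{20}\,m$ each have coverage $19/20$. Theorem 4.2(i) and Lemma 2.1(i) give $m\gtrsim W(T)$.

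For the upper bound, take $\tau=T/\log(3G)$ and $r>W(\tau)$. Given $\bar D$, choose $\pi$ with $\max_gw_g(\bar D,\tau\pi)<r$. Shrinking toward $\bar D$ as in Lemma 2.1(i) shows that
$$|\mu_g(D')-\mu_g(\bar D)|\le r\big(1+\tau h_\pi(\bar D,D')\big)\qquad\text{for all }D'\in\mathcal H.$$
In the notation of Section 6.1, $\Delta\le r(2+\tau d)$. Since $d\ge0$, inequality (6.2) holds with $\varepsilon_g=2r$ and $\eta=1/(2\tau r)$. Lemma 6.2 and Proposition 3.1 therefore hold with plans restricted to $\varepsilon_g=2r$ and $\theta_g=\theta:=1/(\tau r)$.

Run the sampling loop of Algorithm 1 with these plans, and put
$$\hat\mu_g=-\frac1{T\theta}\sum_t\varphi_{g,t}(X_t,Y_t),\qquad\check\mu_g=\frac1{T\theta}\sum_t\psi_{g,t}(X_t,Y_t).$$
For any $u>0$, the supermartingales of Section 6.3 show that, with probability at least $1-3Ge^{-u}$, for all $g$,
$$\mu_g-\hat\mu_g\le\frac u{T\theta},\qquad\check\mu_g-\mu_g\le\frac u{T\theta},\qquad S_g\ge-2u.$$
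The last inequality implies $\hat\mu_g-\check\mu_g\le4r+2u/(T\theta)$. Hence $\max_g|\hat\mu_g-\mu_g|\le4r+3u/(T\theta)$.

Take $u=\log(3G)+z$ and note that $1/(T\theta)=r/\log(3G)$. The maximal error exceeds $r(7+3z)$ with probability at most $e^{-z}$, so its second moment is at most $109r^2$.

Conditions (3.1) and (3.2) hold for every instance in each round. The same supermartingales therefore work for changing instances, with $T\mu_g$ replaced by $\sum_t\mu_g(D^{(t)})$. $\square$

**Proof of Corollary 4.3.** If $r>W^{\rm pas}(\tau)$, a single design $\pi$ serves every $\bar D$ in Section 6.1. Using only plans with this design makes Algorithm 1 passive. Conversely, for a passive policy the vector $\bar n$ in Section 6.4 does not depend on $\bar D$, so the lower bound holds with $W^{\rm pas}$.

The inequality $W\le W^{\rm pas}$ is immediate. For the other direction, note that $w_g(\cdot,n)$ is concave because $h$ is jointly convex. It is upper semicontinuous because $\mathcal H$ is compact and $h$ is lower semicontinuous, by (6.1). For any $r>W(T)$, the minimax theorem gives a finitely supported random allocation $n$ with
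$$\mathbb E\sum_gw_g(\bar D,n)\le r\qquad\text{for all }\bar D\in\mathcal H.$$
Let $\bar n=\mathbb En$. By Markov's inequality, a pair that is admissible for $\bar n$ in Definition 2.1 is admissible for $n/4$ with probability at least $1/2$. Hence
$$w_g(\bar D,\bar n)\le2\,\mathbb E\,w_g(\bar D,n/4)\le8\,\mathbb E\,w_g(\bar D,n).$$
Summing over $g$ gives $W^{\rm pas}(T)\le8r$. $\square$

## Appendix B. Proofs for Section 5

**Proof of Proposition 5.1.** Let $b_g^2=\mathbb E_{\bar D_g}Y^2$. By Hölder's inequality, the first term of (A.1) with $f(y)=y$ is at most $2^{1/q}(2h)^{1-1/q}$. Thus
$$w_g\lesssim b_g/\sqrt{n_g}+n_g^{-(1-1/q)}.$$
Spread half of the budget uniformly. Spread the other half in proportion to $b_g^{2p/(p+1)}$, which is the complete information rule of Aznag et al. (2025). Then
$$\|w\|_{2p}^2\lesssim\frac{\|(b_g^2)_g\|_{p/(p+1)}}T+G^{1/p}\Big(\frac GT\Big)^{2-2/q}.$$
Since $\sum_gb_g^q\le1$, the numerator of the first term is at most $G^{1+1/p-2/q}$.

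For the lower bound, every allocation has at least $G/2$ groups with $n_g\le2T/G$. We use two reference instances.

- Let all outcomes be $\pm G^{-1/q}$ with equal probability. In any one of these groups, change the probabilities to $(1\pm\sqrt{G/T})/2$. Then $h\le G/(2T)$, so $w_g\ge G^{-1/q}\sqrt{G/T}$.
- Let all outcomes be zero. In any one of these groups, move mass $\beta=G/(2T)$ to the point $\beta^{-1/q}$. Then $h\le\beta$, so $w_g\ge\beta^{1-1/q}$.

Taking norms over these groups gives the two terms. $\square$

**Proof of Proposition 5.2.** For outcomes in $[0,1]$, means differ by at most $\sqrt{2h}$. Uniform allocation therefore gives $W\lesssim\sqrt{G/T}$.

Next let $m=\lceil T^{1/3}\rceil$, and divide the groups into at most $m+1$ consecutive blocks according to $\lfloor m\mu_g(\bar D)\rfloor$. Split the budget equally among the first and last groups of the blocks. By monotonicity, every local width is at most $1/m+4\sqrt{(m+1)/T}\lesssim T^{-1/3}$.

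For the lower bound, use $m=\min\{G,\lceil T^{1/3}\rceil\}$ consecutive blocks, with Bernoulli mean $\frac14+\frac{b-1}{2m}$ on block $b$. Some block receives at most $T/m$ samples. Raise its mean by $z=\frac12\min\{1/m,\sqrt{m/T}\}$. This preserves monotonicity and has $h\le\frac83z^2$ in each affected cell. So $W\ge z\gtrsim\min\{T^{-1/3},\sqrt{G/T}\}$.

Finally, a fixed allocation gives some group at most $T/G$ samples. Give that group Bernoulli mean $1/2$, with mean $0$ for earlier groups and mean $1$ for later ones. Its local width is at least of order $\min\{1,\sqrt{G/T}\}$. $\square$

**Proof of Proposition 5.3.** Let $m_x$ be the cell means of $\bar D$. Since $\sum_xP_xm_x\le\nu$, there is an allocation of $T$ samples with
$$n_x\ge\frac T2\cdot\frac{P_xm_x}\nu+\frac T2\cdot\frac{P_xA_x}{\bar A}.$$
Let $D'$ satisfy $\sum_xn_xh_x\le1$, where $h_x=h(\bar D_x,D'_x)$. By (A.1), the mean of cell $x$ changes by at most $2h_x+2\sqrt{2m_xh_x}$. With $a_{gx}=P_x/P(B_g)$ for $x\in B_g$, Cauchy–Schwarz gives
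$$|\mu_g(D')-\mu_g(\bar D)|\le2\max_{x\in B_g}\frac{a_{gx}}{n_x}+2\Big(2\sum_{x\in B_g}\frac{a_{gx}^2m_x}{n_x}\Big)^{1/2}\le\frac{4\bar A}T+4\sqrt{\frac\nu{\gamma T}}.$$
The local width is at most twice this quantity.

For the lower bound, let outcomes be Bernoulli with mean $m=\nu/(2\gamma)\le1/2$ on a smallest group, and zero elsewhere. Lower this mean by $\sqrt{m/T}$, which is at most $m$. Each affected cell has $h\le1/T$, so the new instance is admissible for every allocation. Hence $W(T)\ge\sqrt{m/T}=\sqrt{\nu/(2\gamma T)}$. $\square$
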